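# The Worst-Case Value of the Observation Time in Rumor Source Detection: Sharp Bounds on Trees and Extremal Starlike Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A snapshot of a spreading rumor may come with a record of how long the rumor has been spreading. How much can that record help in finding the source? We study the susceptible-infected model with unit-rate exponential delays, observed when the snapshot has $N$ nodes. We compare the best detection probability with the time to the best one without it, in the worst case over networks and over priors on the source. On trees the largest ratio is $\Theta(\sqrt N)$. On trees without leaves, where the rumor never meets a dead end, it is $\Theta(N^{1/6}(\ln N)^{1/3})$. The upper bounds need no bound on the degrees. The second order is attained by starlike trees, and also by trees of maximum degree three. On trees of minimum degree at least three, the ratio is $O(\ln^2N)$. A main tool is that, on every tree, the time derivative of the log-likelihood is nonincreasing and convex.

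## I. Introduction

Tracing a rumor or a virus to its origin often begins with a list of the nodes it has reached. The moment at which it started is usually much harder to learn. Some source estimators need this extra information and others ignore it, so it is useful to know how much it can be worth.

### A. Source Detection Problem

Shah and Zaman [2], [3] formulated source detection from one snapshot of the susceptible-infected (SI) model. They proved that rumor centrality gives the maximum likelihood (ML) estimator on regular trees. Dong, Zhang and Tan [4] added prior knowledge in the form of a set of suspects. Spencer and Srikant [5] treated starlike networks, and Yu, Tan and Fu [6] studied the boundary effect caused by leaves of the network.

### B. Observation Time Problem

Yu and Tan [1], building on Zheng and Tan [7], put the observation time $T$ into the likelihood. They show that $T$ cancels from all likelihood ratios on a regular tree. For other networks they propose a starlike tree approximation, and they argue that using $T$ improves detection.

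Their experiments compare particular estimators, which leaves open how large the improvement of one optimal estimator over the other can be. In related work, Luo, Tay and Leng [8] estimate an unknown elapsed time in a discrete-time model, and Sterchi et al. [9] test experimentally the effect of an uncertain $T$. We know of no earlier sharp bound on the improvement outside the cases where the time cancels.

### C. Our Approach and Main Contributions

The *gain* of a network is the largest factor, over all priors, by which the time multiplies the optimal detection probability for snapshots of size $N$.

- Every tree has gain $O(\sqrt N)$, and a line graph attains this order.
- Every leafless tree has gain $O(N^{1/6}(\ln N)^{1/3})$. For each large $N$, a starlike tree attains this order, and so does a tree with degrees two and three.
- The separation does not rely on rare successes. There are leafless trees with $\Theta(N^{1/6})$ equally likely suspects on which the timed ML estimator is correct with probability $0.99$. Without the time, no estimator does more than three times better than guessing among the suspects.
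- Trees of minimum degree at least three have gain $O(\ln^2N)$. Graphs of maximum degree $\Delta$, with or without cycles, have gain $O(\sqrt N\ln(\Delta N))$.

The upper bounds apply to every estimator, and hence to every possible refinement of the method of [1].

Section II defines the model. Section III gives the upper bounds for trees, and Section IV gives the starlike constructions. Section V discusses limitations and general graphs, and Section VI concludes. The proofs are in the Appendix.

## II. System Model

### A. Rumor Spreading Model

The network $G$ is a known, connected, locally finite simple graph with more than $N\ge2$ nodes. A leafless tree is necessarily infinite. The source is infected at time $0$. Each edge transmits after an independent exponential delay of mean one, and infected nodes stay infected. We write $\mathbb P_v$ for the law of the process with source $v$. As in [1], $P(S|v,t)$ is the probability that the infected set at time $t$ is exactly $S$.

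The snapshot $G_N$ is the set of the first $N$ infected nodes, as in [2] and in the synthetic experiments of [1]. The observation time $T$ is the moment at which this snapshot ends, that is, the time of the next infection. If $b(S)$ is the number of edges leaving $S$, then
$$
\mathbb P_v(G_N=S,\ T\in dt)=b(S)\,P(S|v,t)\,dt. \tag{1}
$$
Since $b(S)$ does not depend on $v$, the likelihood of our observation is exactly the one maximized in [1].

Write $p_v(S)=\mathbb P_v(G_N=S)$, and let $f_v(t|S)$ be the density of $T$ given $G_N=S$. The letters $C,c$ denote positive absolute constants that may change between uses.

### B. Rumor Source Estimators

Let the source have a known prior $\pi$. The optimal detection probabilities without and with the time are
$$
\mathsf D_{\rm snap}=\sum_S\max_v\pi(v)p_v(S),\qquad
\mathsf D_{\rm time}=\sum_S\int_0^\infty\max_v\pi(v)p_v(S)f_v(t|S)\,dt .
$$
If $\pi$ is uniform on a set of suspects, both are attained by ML estimation over that set.

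**Definition 1.** The *gain* of $G$ is $\Gamma_N(G)=\sup_\pi \mathsf D_{\rm time}/\mathsf D_{\rm snap}$.

Guessing a random infected node shows that $\mathsf D_{\rm snap}\ge1/N$, so $1\le\Gamma_N(G)\le N$. Lemma 1 of [1] gives $\Gamma_N(G)=1$ on infinite regular trees.

We bound the gain by placing the conditional densities under a common envelope. This is the idea behind the Shtarkov sum [10] and maximal leakage [11].

**Lemma 1.** *Suppose that for each $v$ in a set $V'$ there is an event $\mathcal G_v$ with $\mathbb P_v(\mathcal G_v)\ge1-K/N$ and*
$$
\mathbb P_v(G_N=S,\ T\in dt,\ \mathcal G_v)\le p_v(S)\,q_S(t)\,dt\quad\text{for all }S,
$$
*where $q_S\ge0$ does not depend on $v$ and $\int q_S\le J$. Then the probability that the source lies in $V'$ and a given timed estimator finds it is at most $(J+K)\mathsf D_{\rm snap}$.*

Two elementary density bounds hold on every graph.

**Lemma 2.** $f_v(t|S)\le\min\{\deg(v),\ \sqrt N/t\}$.

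## III. Limits of Timed Source Detectors for Tree Graphs

**Theorem 1.** *For every tree $G$ with more than $N$ nodes:*

*(a) $\Gamma_N(G)\le C\sqrt N$.*

*(b) If $G$ has no leaves, then $\Gamma_N(G)\le CN^{1/6}(\ln N)^{1/3}$.*

*(c) If all degrees are at least three, then $\Gamma_N(G)\le C\ln^2N$.*

The time separates two candidates when they would produce the same snapshot at different times. We show that a candidate needing much more time than another, say $\kappa$ more, has its own time blurred by about $\sqrt\kappa$. This would be immediate on a bare path. On a general tree, the branches along the path might date its nodes precisely and remove the blur. We prove that they cannot do so while leaving both candidates plausible.

### A. Shape of the Likelihood on Trees

The *score* of a positive function $f$ is $(\ln f)'$.

**Lemma 3.** *For every tree, every finite connected set $S$ and every $v\in S$, the score of $t\mapsto P(S|v,t)$ is nonincreasing and convex on $(0,\infty)$.*

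In particular, the whole likelihood is log-concave in time, which extends the unimodality of a single leaf factor in [1, Lemma 2]. The convexity is analogous to Sampford's result for the normal hazard rate [12]. It prevents a likelihood that rises slowly from falling abruptly.

**Lemma 4.** *Let $h,K>0$, and let $f>0$ have a nonincreasing convex score on $[t-h,\infty)$. If the score at $t-h$ is at most $K$, then*
$$
f(t)\le\max\{2/h,\ 2\sqrt{K/h}\}\int_{t-h}^\infty f .
$$

### B. Plausible Explanations of a Snapshot

Since $\Gamma_N\le N$, we may assume that $N$ is large. Put $L=4\ln N$ and $\psi(t)=C_1(\sqrt{tL}+L)$, with $C_1$ a large absolute constant. Let $\mathcal D$ be the set of integer powers of two in $[N^{-2}/2,N]$. If $G$ is leafless, fix at each node two infinite rays with different first edges.

For a path $z_0,\dots,z_n$ in $S$, the *side tree* of $z_i$ is its component after the edges of the path are deleted from $G$. Let $\phi_i(a)$ be the probability that a rumor run for time $a$ from $z_i$ in its side tree infects exactly the part of $S$ in that tree. Its score $\chi_i$ satisfies Lemma 3.

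**Definition 2.** A pair $(r,\theta)$ with $r\in S$ and $\theta>0$ is *plausible* for $S$ if the following hold.

- **(P1)** $\deg(r)\le N^2$ and $\theta\le2N$. If all degrees of $G$ are at least three, then also $\theta\le L$.
- **(P2)** For every path $z_0,\dots,z_n=r$ in $S$ with $n\ge1$, every $j\le n$ and every $\delta\in\mathcal D$, we have $\sum_{i=0}^j\chi_i(\theta+\delta)\le L/\delta$.
- **(P3)** For every one-edge path $z_0=r,z_1$ in $S$ and every $\delta\in\mathcal D$ with $\delta<\theta$, we have $\chi_0(\theta-\delta)\ge-L/\delta$.
- **(P4)** If $G$ is leafless, each fixed ray that starts in $S$ and leads away from $r$ has at most $\theta+\psi(\theta)$ edges in $S$. The two rays at $r$ have at least $\theta-\psi(\theta)$ edges in $S$.

We also need an event that concerns the unobserved infection times. Let $\mathcal E$ be the event that, for every integer $j\ge3L$ with $2j<T$, all nodes within distance $j$ of the source are infected by time $2j$, and no node at distance exactly $j$ is infected before time $j/2$.

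**Lemma 5.** *If $\deg(r)\le N^2$, then with $\mathbb P_r$-probability at least $1-C/N$, the event $\mathcal E$ occurs and $(r,T)$ is plausible for $G_N$.*

The next lemma is the main step.

**Lemma 6.** *Let $(r,\theta)$ and $(v,t)$ be plausible for $S$, with $v\ne r$, and put $\kappa=t-\theta$.*

*(i) If $3N^{-2}\le\kappa\le30L$, then $f_v(t|S)\le2+60L/\kappa$.*

*(ii) If $\kappa\ge30L$, then $\mathbb P_v(G_N=S,\ T\in dt,\ \mathcal E)\le24\,\kappa^{-1/2}p_v(S)\,dt$.*

### C. A Special Case: The Line Graph

The boundary effect alone makes Theorem 1(a) sharp.

**Proposition 1.** *On the line graph with $N+1$ nodes and the uniform prior, $\mathsf D_{\rm time}\ge c\sqrt N\,\mathsf D_{\rm snap}$.*

## IV. Sharpness by Starlike Tree Graphs

A tree is starlike if at most one of its nodes has degree three or more. Such trees serve as approximations in [1]. Here they turn out to be extremal.

**Theorem 2.** *Fix $\varepsilon\in(0,1)$ and let $N$ be sufficiently large. In each statement, $G$ depends on $N$ and can be chosen to be either a starlike tree with infinite arms or a tree with all degrees in $\{2,3\}$.*

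*(a) There are $G$ and a set of $M=\Theta_\varepsilon(N^{1/6})$ suspects such that, under the uniform prior on the suspects,*
$$
\mathsf D_{\rm time}\ge1-\varepsilon,\qquad \mathsf D_{\rm snap}\le3/M .
$$

*(b) There are $G$ and a finitely supported prior with $\mathsf D_{\rm time}\ge cN^{1/6}(\ln N)^{1/3}\,\mathsf D_{\rm snap}$.*

Together with Theorem 1 and Proposition 1, this gives
$$
\sup_{G\text{ a tree}}\Gamma_N(G)=\Theta(\sqrt N),\qquad
\sup_{G\text{ a leafless tree}}\Gamma_N(G)=\Theta\big(N^{1/6}(\ln N)^{1/3}\big).
$$

The exponent $1/6$ has an informal explanation. Take $d$ arms, each infected to a length of about $s=N/d$. These lengths fluctuate by $\sqrt s$, so the snapshot cannot resolve the position of a source within distance $\sqrt s$ of the center.

The arms do reveal how long the center has been infected, with error $\sqrt{s/d}$. Subtracting this age from $T$ gives the travel time from the source to the center, which determines their distance with error $s^{1/4}$. So the time distinguishes about $\min\{\sqrt d,\ s^{1/4}\}$ positions, and this is largest at $d=N^{1/3}$.

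For the logarithmic factor we place suspects on many arms. The longest of these exceeds $s$ by order $\sqrt{s\ln N}$ by chance, so the source can hide correspondingly farther out.

## V. Further Discussions

### A. Limitations

The results concern exponential delays and a fixed snapshot size. They are worst-case statements and do not predict the gain on a particular social network. The prior in Theorem 2(b) is not uniform. For uniform priors on suspects in leafless trees, our bounds differ by the factor $(\ln N)^{1/3}$. We do not claim that Theorem 1(c) is sharp.

### B. Extension to General Graphs

Cycles cannot raise the exponent $1/2$ when the degrees are polynomial in $N$.

**Proposition 2.** *If $G$ has maximum degree $\Delta$, then $\Gamma_N(G)\le C\sqrt N\ln(\Delta N)$.*

We leave open whether the logarithm is needed for bounded $\Delta$.

## VI. Conclusion

The observation time is worthless on regular trees. For snapshots of size $N$, its worst-case value is of order $\sqrt N$ on general trees and $N^{1/6}(\ln N)^{1/3}$ on leafless trees. A polynomial gain on a tree requires nodes of degree at most two, and line graphs and starlike trees already attain the two orders.

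## Appendix

We write $\gamma_j$ for a sum of $j$ independent unit exponentials. Chernoff's bound gives
$$
\Pr(\gamma_j>2j)\le e^{-j/6},\qquad\Pr(\gamma_j<j/2)\le e^{-j/6}. \tag{2}
$$

### A. Proofs of Lemmas 1 and 2

In Lemma 1, the exceptional events contribute at most $K/N\le K\mathsf D_{\rm snap}$. On the remaining events, an estimator $\hat v=\hat v(S,t)$ succeeds with probability at most
$$
\sum_S\int\pi(\hat v)p_{\hat v}(S)q_S(t)\,dt\le J\,\mathsf D_{\rm snap}.
$$

For Lemma 2, condition on the order of infection. Then $T=\sum_{i=1}^NE_i/b_i$, where the $E_i$ are independent unit exponentials and $b_i\ge1$ is the number of edges leaving the first $i$ infected nodes. The first summand has density at most $b_1=\deg(v)$, and hence so does $T$.

Next, $\sum_iE_i$ is independent of the vector $(E_j/\sum_iE_i)_j$. So $\ln T$ is distributed as $\ln\gamma_N$ plus an independent variable. The density of $\ln\gamma_N$ is at most $N^Ne^{-N}/(N-1)!\le\sqrt N$. The density of $T$ at $t$ is therefore at most $\sqrt N/t$. Averaging over the order proves both bounds. ∎

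### B. Proof of Lemma 3

We use induction on $|S|$. The likelihood is a product over the neighbors $u$ of $v$, so it suffices to treat each factor. If $u\notin S$, the factor is $e^{-t}$. If $u\in S$, it is
$$
e^{-t}\int_0^tg(a)\,da,\qquad g(a)=e^a\phi(a), \tag{3}
$$
where $\phi$ is the likelihood in the branch rooted at $u$. By induction, $p=g'/g$ is nonincreasing and convex. The score of (3) is $y-1$, where
$$
y(t)=\frac{g(t)}{\int_0^tg}>0,\qquad y'=y(p-y).
$$

The function $g$ is entire, since $\phi$ is a transition probability of a finite Markov chain. If the branch contains $n$ nodes of $S$, then $g(t)$ is asymptotic to a positive multiple of $t^{n-1}$ as $t\to0$. Hence $y(t)-n/t$ is analytic at $0$, and $y''>0$ for small $t>0$.

We have $g(t)=g(0)+\int_0^tpg>p(t)\int_0^tg$. The inequality is strict because either $g(0)>0$ or $p$ is unbounded near $0$. Thus $y>p$, and so $y'<0$.

Suppose that $y''$ has a first zero $t_0>0$. Then $y'''(t_0)\le0$. Differentiating $p=y+y'/y$ twice and evaluating at $t_0$ gives
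$$
p''=\frac{y'''}y+2\Big(\frac{y'}y\Big)^3<0,
$$
which contradicts the convexity of $p$. So $y$ is decreasing and convex. ∎

The proof also shows that each factor (3) has score greater than $-1$.

### C. Proof of Lemma 4

We may assume that the integral is finite. Let $t^*$ maximize $f$ on $[t-h,\infty)$. If $t^*\le t-h/2$, then $f\ge f(t)$ on $[t-h/2,t]$, which gives the first bound.

Otherwise the score is at most $K$ at $t-h$ and zero at $t^*$. By convexity, it is at least $-2Ku/h$ at $t^*+u$ for all $u\ge0$. Hence
$$
\int_{t^*}^\infty f\ge f(t^*)\int_0^\infty e^{-Ku^2/h}du\ge\tfrac12f(t)\sqrt{h/K}.\qquad∎
$$

### D. Proof of Lemma 5

**(P1).** Since all $b_i\ge1$, (2) gives $\mathbb P_r(T>2N)\le e^{-N/6}$. If all degrees are at least three, then $b_i\ge i+2$. In that case $\mathbb E_re^T\le\prod_{i=1}^N\frac{i+2}{i+1}=(N+2)/2$, so $\mathbb P_r(T>L)\le N^{-3}$.

**(P2).** Fix a path $z_0,\dots,z_n=r$ with $n<N$, an index $j\le n$ and $\delta\in\mathcal D$. Let $t_i$ be the infection time of $z_i$. With the functions $\phi_i$ defined from $S=G_N$, put
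$$
\Lambda=\mathbf 1\{z_0\in G_N\}\prod_{i\le j}\frac{\phi_i(T-t_i+\delta)}{\phi_i(T-t_i)} .
$$
Given the $t_i$, the side trees evolve independently. Therefore
$$
\mathbb E_r[\Lambda\mid(t_i)]=\int_{t_0}^\infty\sum_Sb(S)\prod_{i\le n}\phi_i\big(t-t_i+\delta\mathbf 1_{i\le j}\big)\,dt, \tag{4}
$$
where $S$ ranges over the connected $N$-sets containing the path.

Consider the modified process in which the side trees of $z_0,\dots,z_j$ run $\delta$ time units ahead. After $t_0$ it has the usual SI transition rates. So (4) is the conditional probability that it jumps out of an $N$-set after $t_0$. This requires it to have at most $N$ nodes at time $t_0$. It contains the true process, so this in turn forces $z_0\in G_N$. We obtain
$$
\mathbb E_r\Lambda\le\mathbb P_r(z_0\in G_N).
$$

These probabilities sum over $z_0$ to at most $N$. There are at most $N$ choices each of $j$ and $\delta$. By Markov's inequality, all the variables $\Lambda$ are at most $e^L$, except with probability $N^3e^{-L}=1/N$. In that case, for each path in $G_N$, the monotonicity of the scores gives
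$$
\delta\sum_{i\le j}\chi_i(T+\delta)\le\ln\Lambda\le L .
$$

**(P3).** For an edge $z_0=r,z_1$ and $\delta\in\mathcal D$, put
$$
\Lambda'=\mathbf 1\{z_1\in G_N,\ T>\delta\}\,\phi_0(T-\delta)/\phi_0(T).
$$
As in (4), its mean is the probability that a modified process jumps out of an $N$-set after time $\max\{\delta,t_1\}$. Here the side tree of $r$ is delayed by $\delta$. So $\mathbb E_r\Lambda'\le1$.

There are at most $N^3$ choices of $(z_1,\delta)$. Except with probability $1/N$, all the variables $\Lambda'$ are at most $e^L$. Then, whenever the indicator is one, $\delta\chi_0(T-\delta)\ge-\ln\Lambda'\ge-L$.

**(P4).** When a node is infected, the delays on rays leading from it away from $r$ are independent of the past. Progress along such a ray is a unit-rate Poisson process $\Pi$. For large $C_1$, Bernstein's inequality at integer times and monotonicity give
$$
|\Pi(u)-u|\le\psi(u)\quad\text{for all }u\le2N,
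$$
except with probability $N^{-2}$. Take a union bound over the at most $2N$ fixed rays at the first $N$ infected nodes. By time $T$ each ray has run for time at most $T$, and the rays at $r$ have run for exactly $T$. This gives (P4) when $T\le2N$.

**The event $\mathcal E$.** Fix $j$ and consider the ball of radius $j$ around $r$. If it has at most $2N$ nodes, (2) bounds the failure probability for this $j$ by $4Ne^{-j/6}$.

If it has more than $2N$ nodes, then $T>2j$ forces at least half of them to be uninfected at time $2j$. By (2) and Markov's inequality, this has probability at most $2e^{-j/6}$. Summing over $j\ge3L$ gives $O(1/N)$. ∎

### E. Proof of Lemma 6

Let $v=z_0,\dots,z_n=r$ be the path from $v$ to $r$.

**(i)** Choose $\delta\in\mathcal D$ with $\kappa/6<\delta\le\kappa/3$. Condition (P2) for $(r,\theta)$ gives $\chi_0(t-2\delta)\le\chi_0(\theta+\delta)\le L/\delta$. Condition (P3) for $(v,t)$ gives $\chi_0(t-\delta)\ge-L/\delta$. By convexity,
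$$
\chi_0(t+\delta)\ge3\chi_0(t-\delta)-2\chi_0(t-2\delta)\ge-5L/\delta .
$$
The likelihood $P(S|v,\cdot)$ is $\phi_0$ times one factor of the form (3). Its score on $[t,t+\delta]$ is therefore at least $-B$, where $B=1+5L/\delta$. Since $B\delta\ge1$,
$$
1\ge f_v(t|S)\int_0^\delta e^{-Bu}du\ge f_v(t|S)/(2B).
$$
This proves (i).

**(ii)** Apply (P2) for $(r,\theta)$ with $\delta\in[L,2L)$. By monotonicity,
$$
\sum_{i\le i'}\chi_i(\theta+\kappa/2)\le1\qquad\text{for every }i'\le n. \tag{5}
$$
Under $\mathbb P_v$, let $0=\sigma_0<\dots<\sigma_n$ be the infection times along the path. The joint density of these times and of $T=t'$, on the event $G_N=S$, is
$$
b(S)\,e^{-\sigma_n}\prod_{i\le n}\phi_i(t'-\sigma_i),\qquad t'>\sigma_n. \tag{6}
$$
Its total integral is $p_v(S)$. Put $j=\lfloor\kappa/8\rfloor$. Then $j\ge3L$, $j\ge\kappa/9$ and $2j\le\kappa/4<t$.

*Case $n<j$.* On $\mathcal E$ we have $\sigma_n\le\kappa/4$. Fix any such $(\sigma_i)$ and view (6) as a function of $t'$. Its score is nonincreasing and convex, and by (5) it is at most $1$ at $t'=t-\kappa/4$. By Lemma 4, the value of (6) at $t$ is at most $4/\sqrt\kappa$ times its integral over $t'$. Integrating over $(\sigma_i)$ proves the claim.

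*Case $n\ge j$.* Change variables to the ages $a_i=t'-\sigma_i$. For $i<j$, write
$$
a_i=a_j+yw_i,\qquad y=\sigma_j,\qquad1=w_0>w_1>\dots>w_{j-1}>0 .
$$
The Jacobian is $y^{j-1}$. For fixed $w$ and $a_j,\dots,a_n$, we have $T=a_j+y$, and the density in $y>0$ is proportional to
$$
F(y)=y^{j-1}e^{-y}\prod_{i<j}\phi_i(a_j+yw_i).
$$
Its score is
$$
\frac{j-1}y-1+\sum_{i<j}w_i\chi_i(a_j+yw_i),
$$
which is nonincreasing and convex.

On $\mathcal E\cap\{T=t\}$, the value $y_0=t-a_j$ lies in $[j/2,2j]$, and so $a_j\ge\theta+\kappa/2$. For such $a_j$ and every $y>0$, summation by parts with $w_j=0$ and (5) give
$$
\sum_{i<j}w_i\chi_i(a_j+yw_i)\le\sum_{i'<j}(w_{i'}-w_{i'+1})\sum_{i\le i'}\chi_i(\theta+\kappa/2)\le1 .
$$
So the score of $F$ at $y_0-j/4$ is at most $4$. Lemma 4 gives $F(y_0)\le8j^{-1/2}\int_0^\infty F$. Integrate over $w,a_j,\dots,a_n$ and use $j\ge\kappa/9$. ∎

### F. Proof of Theorem 1

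We first deal with sources of degree greater than $N^2$. Root $G$ at a fixed node. The parent of such a source belongs to $G_N$ only if its edge has one of the $N$ smallest delays at the source. This has probability at most $1/N$. Otherwise the source is the node of $G_N$ closest to the root, which can be named without knowing $T$. So these sources have total prior mass at most $\mathsf D_{\rm snap}+1/N\le2\mathsf D_{\rm snap}$.

For the other sources, apply Lemma 1 with the events of Lemma 5. Fix $S$. If it has no plausible pair, take $q_S=0$. Otherwise choose a plausible pair $(r,\theta)$ with $\theta$ within $N^{-2}$ of the infimum of all plausible times. Let $\theta+R$ be the supremum of these times. By Lemmas 2 and 6, we can take $q_S(t)=f_r(t|S)+h(t-\theta)$, where
$$
h(\kappa)=\begin{cases}
N^2,&-N^{-2}\le\kappa<3N^{-2},\\
2+60L/\kappa,&3N^{-2}\le\kappa\le30L,\\
\min\{24/\sqrt\kappa,\ \sqrt N/\theta\},&30L<\kappa\le R,\\
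0,&\text{otherwise.}
\end{cases}
$$
Consequently
$$
\int q_S\le CL^2+C\min\{\sqrt R,\ R\sqrt N/\theta\}. \tag{7}
$$
By (P1), $R\le2N$, and $R\le L$ if all degrees are at least three. This proves (a) and (c).

Now let $G$ be leafless and let $(v,t)$ be plausible. At least one of the two fixed rays at $v$ leads away from $r$. Applying (P4) to this ray for both pairs gives
$$
t-\psi(t)\le\theta+\psi(\theta).
$$
Hence $R\le C(\sqrt{\theta L}+L)$. If $\theta\le L$, the bound (7) is $O(L^2)$. Otherwise, using $\min\{x,y\}\le(x^2y)^{1/3}$, the minimum in (7) is at most
$$
C\min\{(\theta L)^{1/4},\ (NL/\theta)^{1/2}\}\le C(NL^2)^{1/6}.
$$
This proves (b). ∎

### G. Proof of Proposition 1

We may assume that $N$ is large. Label the nodes $0,\dots,N$. There are only two connected $N$-sets, so $\mathsf D_{\rm snap}\le2/(N+1)$.

For a source $k\le N/4$, the time $T$ is the maximum of independent copies of $\gamma_k$ and $\gamma_{N-k}$. By Chebyshev's inequality, $|T-(N-k)|<2\sqrt N$ with probability at least $3/4-o(1)$. Round $N-T$ to the nearest multiple of $\lceil4\sqrt N\rceil$. This identifies each of $\Omega(\sqrt N)$ sources with probability at least $1/2$, so $\mathsf D_{\rm time}\ge c\sqrt N/(N+1)$. ∎

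### H. Proof of Theorem 2

**Construction.** For part (a), let $\eta=1$ and $m=1$. For part (b), let $\eta=\ln N$ and $m=\lfloor N^{1/10}\rfloor$. Put
$$
d=\lceil(N/\eta)^{1/3}\rceil,\qquad s=N/d,\qquad W=\sqrt{s\eta},\qquad\ell=\ln^2N,\qquad s^\pm=s\pm2s^{1/3}.
$$
Then $W\sim N^{1/3}\eta^{2/3}$ and $s/d\le W$.

The tree consists of a finite core $B$ with root $o$, together with $d$ infinite arms attached at nodes $u_1,\dots,u_d$ of $B$. We use either of two cores.

- For the starlike tree, $B=\{o\}$ and every $u_i$ equals $o$.
- For degrees in $\{2,3\}$, join $o$ to the roots of two balanced full binary trees, with leaves $u_1,\dots,u_m$ and $u_{m+1},\dots,u_d$.

In both cases $|B|\le2d$, the diameter of $B$ is $O(\ln N)$, and the path from $u_a$ to $u_i$ contains $o$ whenever $a\le m<i$.

For a large constant $C_0$, let
$$
g=\lceil C_0\sqrt W\rceil,\qquad M=\lfloor W/(10g)\rfloor,\qquad\mathcal K=\{g,2g,\dots,Mg\}.
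$$
Thus $M=\Theta(\sqrt W)$. The suspects are the nodes $(a,k)$ at depth $k\in\mathcal K$ on an arm $a\le m$. A probability is called *negligible* if it is $o(N^{-K})$ for every $K$, uniformly over the suspects.

**Typical behavior.** Assign one exponential delay to each undirected edge of $B$. This gives the correct law for every source, because each edge is crossed in only one direction. Let $\xi(\cdot,\cdot)$ be the resulting distance on $B$.

Under $\mathbb P_{a,k}$, let $\sigma\sim\gamma_k$ be the time at which $u_a$ is infected. Let $H$ be the infected length of arm $a$ at that time. Then $H-k$ is a sum of $k$ independent geometric variables of mean one. The pair $(\sigma,H)$ has a law $\nu_k$ that depends only on $k$, and it is independent of $\xi$ and of the later growth of the arms.

Let $U$ be $T$ minus the infection time of $o$, and let $X_i$ be the infected length of arm $i$ in $G_N$. Once the core is infected, the length of arm $i$ when $o$ has age $u$ is
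$$
H\mathbf 1_{i=a}+\Pi_i(u-D_i),\qquad D_i=\xi(u_a,u_i)-\xi(u_a,o), \tag{8}
$$
where the $\Pi_i$ are independent unit-rate Poisson processes.

We compare this with the law $\mathbb Q$ of the process started at $o$. Under $\mathbb Q$, (8) holds with $H=0$ and $D_i=\xi(o,u_i)$. The two sets of offsets agree for $i>m$.

Define the events
$$
\mathcal H=\{|H-2k|\le s^{1/3}\},
$$
$$
\mathcal T=\{\max\xi\le\ell,\quad|U-s|\le s^{1/3},\quad|X_i-s|\le\ell\sqrt s\text{ for all }i\le m\}.
$$
By Bernstein's inequality and a union bound, $\mathcal H$ and the first condition of $\mathcal T$ fail with negligible probability.

Condition on any $\xi$ and $H$ that satisfy these two conditions, so that $H\le W$. When $o$ has age $u\ge\ell$, the number of infected nodes is $|B|+H$ plus a Poisson variable, and its mean is $du+O(d\ell)$. Since $N=ds$ and $d^2/N\ge1/W$, Bernstein's inequality gives
$$
\Pr(|U-s|>y)\le2e^{-cy^2/W}\qquad(\sqrt W\le y\le s/2). \tag{9}
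$$
The same bound holds under $\mathbb Q$. At $y=s^{1/3}$ it is negligible.

When the first two conditions of $\mathcal T$ hold, the Poisson term in $X_i$ lies between $\Pi_i(s^-)$ and $\Pi_i(s^+)$. Since $W=o(\ell\sqrt s)$, the third condition then fails with negligible probability as well. Thus $\mathcal T$ fails with negligible probability under $\mathbb Q$ and under every $\mathbb P_{a,k}$.

**Change of measure.** Let $\mathrm{Po}(x;\alpha)=e^{-\alpha}\alpha^x/x!$ and $(x)_h=x(x-1)\cdots(x-h+1)$. Given $(\sigma,H,\xi)$, the density of $(X,U)$ on $\mathcal T$ is
$$
d\prod_{i=1}^d\mathrm{Po}(x_i-H\mathbf 1_{i=a};\ u-D_i),\qquad\sum_ix_i=N-|B| .
$$
Under $\mathbb Q$, the same formula holds with $H=0$ and the offsets of $\mathbb Q$. We compare the two using the identity $\mathrm{Po}(x-H;\alpha)=\mathrm{Po}(x;\alpha)(x)_H/\alpha^H$. On $\mathcal H\cap\mathcal T$ we have three estimates.

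1. Since $\partial_\alpha\ln\mathrm{Po}(x;\alpha)=x/\alpha-1=O(\ell/\sqrt s)$, changing the first $m$ offsets changes the density by a factor $\exp(O(m\ell^2/\sqrt s))$.
2. For $\alpha=u-D_a$, we have $(\alpha/s)^H=\exp(O(Ws^{-2/3}))$.
3. Replacing $H$ by $2k$ in $(x_a)_H/s^H$ changes it by a factor $\exp(O(s^{1/3}\ell/\sqrt s))$.

All three factors are $1+o(1)$. Hence, uniformly on $\mathcal H\cap\mathcal T$, the laws of $(\sigma,H,\xi,X,U)$ satisfy
$$
\frac{d\,\mathbb P_{a,k}}{d(\nu_k\otimes\mathbb Q)}=(1+o(1))\,\rho_k(X_a),\qquad\rho_k(x)=\frac{(x)_{2k}}{s^{2k}} . \tag{10}
$$

Give suspect $(a,k)$ a weight $\omega_k\in(0,1]$ and prior probability $\omega_k/\Omega$, where $\Omega\le N$ is the total weight. Let $X^*=\max_{i\le m}X_i$. On $\mathcal T$ the snapshot is determined by $X$, and $\rho_k$ is nondecreasing. So (10) gives
$$
\Omega\,\mathsf D_{\rm snap}\le o(1)+(1+o(1))\,\mathbb E_{\mathbb Q}\Big[\mathbf 1_{\mathcal T}\max_k\omega_k\rho_k(X^*)\Big]. \tag{11}
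$$

**The timed estimator.** Let $\hat a$ be the first index attaining $X^*$, and let $\hat k$ be the element of $\mathcal K$ nearest to $T-s$. We have
$$
T-s-k=(\sigma-k)+\xi(u_a,o)+(U-s).
$$
So on $\mathcal T$, we have $\hat k=k$ whenever
$$
|\sigma-k|\le g/5\qquad\text{and}\qquad|U-s|\le g/5 . \tag{12}
$$
By Chebyshev's inequality and (9), each condition fails with arbitrarily small probability once $C_0$ and $N$ are large. For the second condition this also holds under $\mathbb Q$.

**Part (a).** Take $\omega_k=1$, so that $\Omega=M$. Since $m=1$, the estimator succeeds with probability at least $1-\varepsilon$ for a suitable $C_0=C_0(\varepsilon)$.

Since $2k\le\sqrt s$, we have
$$
\rho_k(x)\le(x/s)^{2k}\le1+e^{(x-s)/\sqrt s}.
$$
Under $\mathbb Q$ we have $X^*\le\Pi_1(s^+)$ on $\mathcal T$. The Poisson moment generating function and (11) give $M\,\mathsf D_{\rm snap}\le1+e^{1/2}+o(1)<3$.

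**Part (b).** Let $x^*$ be the least integer with $\Pr(\Pi_1(s)>x^*)\le1/m$, and put $w=x^*-s$. Cramér's moderate deviation theorem [13, Sec. XVI.7] gives $\Pr(\Pi_1(s)>s+z\sqrt s)\sim1-\Phi(z)$ for $0\le z=o(s^{1/6})$, where $\Phi$ is the standard normal distribution function. Therefore
$$
w\sim\sqrt{2s\ln m}\sim W/\sqrt5,\qquad\text{and so}\qquad2k\le W/5\le w/2\quad(k\in\mathcal K).
$$
Take $\omega_k=1/\rho_k(x^*)$. This is at most $1$ because $x^*-2k\ge s$.

As in estimate 1, $\mathrm{Po}(x;s^\pm)=(1+o(1))\mathrm{Po}(x;s)$ for $|x-s|\le\ell\sqrt s$, and the remaining values of $x$ have negligible mass. Hence
$$
\Pr(\Pi_1(s^-)\ge x^*)\ge\frac{1-o(1)}m,\qquad\Pr(\Pi_1(s^+)>x^*)\le\frac2m . \tag{13}
$$

*Without the time.* Put $\beta=w/(2s)=o(1)$ and $Z=\max\{0,\ \max_{i\le m}\Pi_i(s^+)-x^*\}$. For $x\ge x^*$,
$$
\frac{\mathrm{Po}(x+1;s^+)}{\mathrm{Po}(x;s^+)}\le\frac{s^+}{x^*}\le e^{-3\beta/2}.
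$$
With (13), this gives $\Pr(Z>y)\le2e^{-3\beta y/2}$ for all integers $y\ge0$. Under $\mathbb Q$, on $\mathcal T$,
$$
\omega_k\rho_k(X^*)\le\frac{(x^*+Z)_{2k}}{(x^*)_{2k}}\le e^{2kZ/s}\le e^{\beta Z}.
$$
Moreover,
$$
\mathbb Ee^{\beta Z}=1+(e^\beta-1)\sum_{y\ge0}e^{\beta y}\Pr(Z>y)\le1+\frac{2(e^\beta-1)}{1-e^{-\beta/2}}=5+o(1).
$$
So (11) gives $\Omega\,\mathsf D_{\rm snap}\le6$.

*With the time.* By (13) and the independence of the $\Pi_i$,
$$
\mathbb Q(\mathcal T,\ X^*\ge x^*)\ge1-e^{-1}-o(1)>0.6 .
$$
Fix $C_0$ so that the first condition in (12) fails with $\nu_k$-probability at most $0.1$, and the second fails with $\mathbb Q$-probability at most $0.1$. On $\{\hat a=a,\ X^*\ge x^*\}$ we have $\omega_k\rho_k(X_a)\ge1$. Applying (10) and summing over the disjoint events $\{\hat a=a\}$ gives
$$
\Omega\,\mathsf D_{\rm time}\ge(1-o(1))\sum_{k\in\mathcal K}\nu_k\big(\mathcal H,\ |\sigma-k|\le g/5\big)\ \mathbb Q\big(\mathcal T,\ X^*\ge x^*,\ |U-s|\le g/5\big)\ge\frac M3 .
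$$
Thus $\mathsf D_{\rm time}/\mathsf D_{\rm snap}\ge M/18\ge cN^{1/6}(\ln N)^{1/3}$. ∎

### I. Proof of Proposition 2

Apply Lemma 1 with $\mathcal G_v=\{T\le2N\}$, which fails with probability at most $e^{-N/6}$. By Lemma 2, we can take $q_S(t)=\min\{\Delta,\sqrt N/t\}$ on $(0,2N]$ and zero elsewhere. Its integral is at most $\sqrt N\,(1+\ln(2\Delta\sqrt N))$. ∎
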